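# Generalization of Low Rank Ranking via Nuclear Norm Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization error of many linear ranking functions that are trained together under a nuclear norm constraint. Cheng, Davidson and Hsieh (2018) give a distribution-free bound for this model that grows with the square root of the nuclear norm and the fourth root of the number of users. Existing proofs of bounds of this kind separate frequently and rarely sampled parts of the matrix, and then estimate the spectral norm of a random matrix. We give a short proof that needs neither step. It smooths the loss with noise of density proportional to $e^{-\|N\|_*}$, and uses only the triangle inequality and integration by parts to analyze this noise. The proof covers bounded Lipschitz losses and arbitrary label distributions. It also gives explicit constants, removes a logarithm, and improves the dependence on the number of items.

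## 1. Introduction

Personalized ranking asks for one ranking function per user, learned from pairwise comparisons of items. With $T$ users and $n$ items described by $d$ features, linear ranking functions form the columns of a $d\times T$ matrix $W$. Factorization RankSVM (Cheng et al., 2018) shares data among users by requiring $\|W\|_*\le\mathcal W$. Theorem 1 of that paper concerns the empirical minimizer $\hat W$ of a Lipschitz surrogate loss $\ell\le\mathcal B$ on $m$ comparisons. It states that, with probability at least $1-\delta$, the ranking error $R$ satisfies

$$
\begin{aligned}
R(f_{\hat W})-R^*\le{}& O\big(\hat R_\ell(f_{\hat W})-R_\ell^*\big)+O\Big(\mathcal B\sqrt{\tfrac{\log(1/\delta)}{m}}\Big)\\
&+O\bigg(\frac{\min\{\sqrt{\mathcal W\mathcal B(\sqrt T+n)},\ \mathcal W\log d\}}{\sqrt m}\bigg).
\end{aligned}\tag{1}
$$

The difficulty lies in the first entry of the minimum. The usual contraction argument discards the boundedness of the loss, and its result is linear in $\mathcal W$.

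To obtain the square root, we add noise to $W$. Our noise hides a shift of small nuclear norm, so a smoothed bounded loss has small complexity. The smoothing error is another Lipschitz loss with a much smaller bound, so we can repeat the step and sum a geometric series.

This paper contributes the following.

- We prove (1) without random matrix estimates, covering numbers, or a decomposition of the sample. The only results quoted in the proof are the scalar contraction inequality and McDiarmid's inequality. The difficult estimate uses neither.
- We replace $\sqrt T+n$ by $\sqrt{T+\min\{n,d+1\}}$ and $\mathcal W\log d$ by $\mathcal W$.
- We make all constants explicit, including the calibration constant hidden in the $O(\cdot)$ notation.

## 2. Related Work

**Learning to rank.** Our outer argument is the standard one, also followed by Cheng et al. (2018). It combines Rademacher complexity (Bartlett & Mendelson, 2002) with calibration (Bartlett et al., 2006). Chiang et al. (2017) analyze a single ranking with item features in a similar way. Cheng et al. defer their proofs to an appendix, which we have not seen. Our comparison of techniques therefore refers to the two papers below.

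**Matrix completion.** The square root dependence on the nuclear norm is due to Shamir & Shalev-Shwartz (2014). They control frequently sampled entries using boundedness of the loss. They control the remaining entries using Latała's (2005) theorem on random matrices with independent entries. With features, the relevant entries are no longer independent. The closest work to ours is Ledent et al. (2021), who extend the decomposition to inductive matrix completion at the cost of logarithmic factors.

**Smoothing and chaining.** Perturbing a predictor and changing measure is the PAC-Bayesian approach to margin bounds (Langford & Shawe-Taylor, 2002). Our iteration is a form of chaining (Dudley, 1967), which Audibert & Bousquet (2007) combined with PAC-Bayesian bounds. We iterate on the loss function, so that one inequality handles all scales.

**The nuclear norm distribution.** Our noise is an instance of the $K$-norm mechanism of Hardt & Talwar (2010), and Lemma 1(a) is its privacy property. Segert & Wycoff (2025) study the same distribution as a prior. Bounding its moments by integration by parts is an idea of König et al. (1998), developed by Guédon & Paouris (2007) and Radke & Vritsiou (2016). They work with the joint density of the singular values. Integrating in the matrix entries lets us avoid that density.

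Table 1 compares the three arguments for square root bounds.

*Table 1.* SS is Shamir & Shalev-Shwartz (2014), and LALK is Ledent et al. (2021).

| | This paper | SS | LALK |
|---|---|---|---|
| Allows features | ✓ | ✗ | ✓ |
| No logarithmic factor | ✓ | ✓ | ✗ |
| No random matrix norm estimate | ✓ | ✗ | ✗ |
| No split by sampling frequency | ✓ | ✗ | ✗ |

## 3. Problem Setting

The items have features $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_j\|\le1$. The comparisons $(i_a,j_a,k_a,y_a)$, $a=1,\dots,m$, are drawn independently from an arbitrary distribution on $[T]\times[n]^2\times\{\pm1\}$. Define

$$
f_W(i,j,k)=\langle W,(x_j-x_k)e_i^\top\rangle,\qquad K=\{W\in\mathbb R^{d\times T}:\|W\|_*\le\mathcal W\}.
$$

The matrices $Z_a=(x_{j_a}-x_{k_a})e_{i_a}^\top$ satisfy $\|Z_a\|_F\le2$.

As $W$ ranges over $K$, the predictions fill the interval $[-M,M]$, where $M=\mathcal W\max_{j,k}\|x_j-x_k\|$. The loss $\ell(\cdot,y)$ is nonnegative. On $[-M,M]$ it is $L_\ell$-Lipschitz and at most $\mathcal B$. We do not require convexity. Write

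$$
R(f)=\Pr[\operatorname{sign}f(i,j,k)\ne y],\qquad R_\ell(f)=\mathbb E\,\ell(f(i,j,k),y),
$$

with ties broken by $\operatorname{sign}0=1$. The empirical version of $R_\ell$ is $\hat R_\ell$. The infima of $R$ and $R_\ell$ over all functions are $R^*$ and $R^*_\ell$.

A surrogate loss must be related to the ranking error, and we use the standard condition. For $\mu\in[-1,1]$ let

$$
C_\mu(u)=\tfrac{1+\mu}2\,\ell(u,1)+\tfrac{1-\mu}2\,\ell(u,-1),\qquad g(\mu)=\inf_{u\mu\le0}C_\mu(u)-\inf_uC_\mu(u).
$$

The loss is *calibrated* if $g(\mu)>0$ for all $\mu\neq0$.

For functions $\phi_1,\dots,\phi_m:\mathbb R\to\mathbb R$ and independent uniform signs $\sigma_a$, define

$$
\mathfrak R(\phi)=\mathbb E_\sigma\sup_{W\in K}\frac1m\sum_{a=1}^m\sigma_a\phi_a(\langle W,Z_a\rangle).
$$

This quantity is subadditive in $\phi$, and adding constants to the $\phi_a$ does not change it. The model complexity $\mathfrak R_\ell$ is its value for $\phi_a=\ell(\cdot,y_a)$.

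**The direct approach.** The contraction inequality (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9) states that, for a bounded set $A\subset\mathbb R^m$ and $L$-Lipschitz functions $\phi_a$,

$$
\mathbb E\sup_{u\in A}\sum_a\sigma_a\phi_a(u_a)\le L\,\mathbb E\sup_{u\in A}\sum_a\sigma_au_a .
$$

Since $\|W\|_F\le\|W\|_*$, this and Cauchy–Schwarz give

$$
\mathfrak R(\phi)\le\frac{L\mathcal W}m\,\mathbb E\Big\|\sum_a\sigma_aZ_a\Big\|_F\le\frac{L\mathcal W}m\Big(\sum_a\|Z_a\|_F^2\Big)^{1/2}\le\frac{2L\mathcal W}{\sqrt m}.\tag{2}
$$

This standard calculation supplies the second entry of the minimum in (1). It cannot supply the first: if all $Z_a$ equal one matrix of unit norm, the linear class has complexity of order $\mathcal W/\sqrt m$.

## 4. Proposed Argument

Let $N$ be a random $d\times T$ matrix with density proportional to $e^{-\|N\|_*}$. We need two facts: shifting the noise has a bounded effect on its density, and the noise has a bounded variance in each direction.

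**Lemma 1.** *For all $W,Z\in\mathbb R^{d\times T}$, $t>0$ and measurable $H\ge0$:*

*(a)* $\mathbb E\,H(W+tN)\le e^{\|W\|_*/t}\,\mathbb E\,H(tN)$;

*(b)* $\mathbb E\langle N,Z\rangle^2\le(d+T+1)\|Z\|_F^2$.

*Proof.* (a) Compare the two densities at a point $X$. By the triangle inequality, $e^{-\|X-W\|_*/t}\le e^{\|W\|_*/t}e^{-\|X\|_*/t}$.

(b) The density of $N$ is Lipschitz, and both it and its almost everywhere defined gradient decay exponentially. For a polynomial vector field $V$ on $\mathbb R^{d\times T}$, integration by parts therefore gives

$$
\mathbb E\operatorname{div}V(N)=\mathbb E\,\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}\|N+\varepsilon V(N)\|_* .
$$

Let $s_l$ be the singular values of $N$. We use two fields.

- For $V=N$, the singular values of $N+\varepsilon V$ are $s_l+\varepsilon s_l$ when $|\varepsilon|$ is small. The divergence is $dT$.
- For $V=NN^\top N$, they are $s_l+\varepsilon s_l^3$. Since $\partial V_{pq}/\partial N_{pq}=(N^\top N)_{qq}+N_{pq}^2+(NN^\top)_{pp}$, the divergence is $(d+1+T)\|N\|_F^2$.

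Thus $\mathbb E\sum s_l=dT$ and $\mathbb E\sum s_l^3=(d+T+1)\,\mathbb E\sum s_l^2$. By Cauchy–Schwarz,

$$
\Big(\mathbb E\sum s_l^2\Big)^2\le\Big(\mathbb E\sum s_l\Big)\Big(\mathbb E\sum s_l^3\Big)=dT(d+T+1)\,\mathbb E\sum s_l^2 ,
$$

so $\mathbb E\|N\|_F^2\le dT(d+T+1)$. The law of $N$ is invariant under permutations and sign changes of rows and of columns. Its entries are therefore identically distributed, centered and uncorrelated. Hence $\mathbb E\langle N,Z\rangle^2=\|Z\|_F^2\,\mathbb E\|N\|_F^2/(dT)$. ∎

Put $\nu=2\sqrt{d+T+1}$. Part (b) gives $\mathbb E|\langle N,Z_a\rangle|\le\nu$ for every $a$. We can now prove the square root bound.

**Lemma 2.** *If every $\phi_a:\mathbb R\to[-b,b]$ is $L$-Lipschitz, where $L,b>0$, then*

$$
\mathfrak R(\phi)\le8\sqrt{\nu\mathcal WLb/m}.
$$

*Proof.* Fix $t>0$ and define

$$
\psi_a(u)=\mathbb E_N\,\phi_a(u+t\langle N,Z_a\rangle),\qquad F(W)=\frac1m\sum_a\sigma_a\phi_a(\langle W,Z_a\rangle).
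$$

Then $\mathfrak R(\psi)=\mathbb E_\sigma\sup_{W\in K}\mathbb E_NF(W+tN)$. For $\lambda>0$, apply in turn Jensen's inequality, Lemma 1(a), and $\cosh x\le e^{x^2/2}$:

$$
e^{\lambda\mathfrak R(\psi)}\le\mathbb E_\sigma\sup_{W\in K}\mathbb E_Ne^{\lambda F(W+tN)}\le e^{\mathcal W/t}\,\mathbb E_N\mathbb E_\sigma e^{\lambda F(tN)}\le\exp\Big(\frac{\mathcal W}t+\frac{\lambda^2b^2}{2m}\Big).
$$

Optimizing over $\lambda$ gives $\mathfrak R(\psi)\le b\sqrt{2\mathcal W/(tm)}$.

Each $\psi_a$ is $L$-Lipschitz, so the remainder $\phi_a-\psi_a$ is $2L$-Lipschitz. Its absolute value is at most $Lt\,\mathbb E|\langle N,Z_a\rangle|\le Lt\nu$.

Let $\Gamma(L,b)$ be the supremum of $\mathfrak R(\phi)$ over all $\phi$ as in the statement. Choosing $t=b/(8L\nu)$ and using $\mathfrak R(\phi)\le\mathfrak R(\psi)+\mathfrak R(\phi-\psi)$, we obtain

$$
\Gamma(L,b)\le4\sqrt{\nu\mathcal WLb/m}+\Gamma(2L,b/8).
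$$

Iterate this inequality. The square root halves at each step, and after $q$ steps the last term is at most $b/8^q$. The geometric series gives the claim. ∎

The proof uses nothing about the sample except $\|Z_a\|_F\le2$. It therefore applies equally to ordinary matrix completion, and to inductive matrix completion with features of norm at most one.

## 5. Sample Complexity Analysis

We now turn Lemma 2 into a bound on the ranking error. The remaining steps are routine, and the appendix proves each of them.

**Sample complexity of the low rank model**

The first step is the usual passage from empirical to expected loss.

**Lemma 3** (Bartlett & Mendelson, 2002). *With probability at least $1-\delta$, every $W\in K$ satisfies*

$$
R_\ell(f_W)\le\hat R_\ell(f_W)+2\,\mathbb E\,\mathfrak R_\ell+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

Let $r\le\min\{d,n-1\}$ be the dimension of the span of the differences $x_j-x_k$. Applying (2) and Lemma 2 within this span bounds the model complexity.

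**Lemma 4.** *For every sample,*

$$
\mathfrak R_\ell\le\frac{\min\big\{8\sqrt{L_\ell\mathcal B\mathcal W\sqrt{T+r+1}},\ 2L_\ell\mathcal W\big\}}{\sqrt m}.
$$

To return to the ranking error, let $\kappa\geq0$ be the smallest constant such that

$$
R(f)-R^*\le\kappa\,\big(R_\ell(f)-R_\ell^*\big)\quad\text{for all }f.\tag{3}
$$

Write $\mu_{ijk}=\mathbb E[y\mid i,j,k]$. Below we take maxima over the triples that have positive probability and $\mu_{ijk}\ne0$, and an empty maximum is zero.

**Lemma 5.** *For every calibrated loss and every distribution, $\kappa\le\max|\mu_{ijk}|/g(\mu_{ijk})<\infty$. For the hinge loss, $\kappa\le1$. For the squared hinge loss, $\kappa\le\max1/|\mu_{ijk}|$, which equals $1$ when each triple has a fixed label $y_{ijk}$.*

Substituting Lemmas 3 and 4 into (3) proves the main theorem.

**Theorem 1.** *Let $\ell$ be calibrated. With probability at least $1-\delta$, every $W\in K$, and in particular $\hat W$, satisfies*

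$$
\begin{aligned}
R(f_W)-R^*\le\kappa\bigg[&\hat R_\ell(f_W)-R^*_\ell+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}\\
&+\frac{\min\big\{16\sqrt{L_\ell\mathcal B\mathcal W\sqrt{T+r+1}},\ 4L_\ell\mathcal W\big\}}{\sqrt m}\bigg].
\end{aligned}
$$

This implies (1), because $\sqrt{T+r+1}\le\sqrt{T+n}\le\sqrt T+n$, and $\mathcal W=O(\mathcal W\log d)$ for $d\ge2$. For $d=1$, the logarithm in (1) is to be read as $\log2d$, as in Lemma 2 of Cheng et al.

**The calibration constant**

The constants hidden in (1) are thus functions of $L_\ell$ and $\kappa$. By Lemma 5, $\kappa$ is bounded independently of the distribution for the hinge loss, and for any calibrated loss when the labels are fixed. For the squared hinge loss with noisy labels, the constant in (1) must depend on the noise, whichever proof is used.

To see this, take $T=1$, a unit vector $x_1$, and $x_2=0$, $x_3=-x_1$. Sample the pairs $(1,2)$ and $(2,3)$ with equal probability, with label means $h$ and $-h$ for some $h\in(0,1)$. Every $f_W$ gives the two pairs the same score, so $R(f_W)-R^*=h/2$. On the other hand, $\hat R_\ell(f_{\hat W})\le\hat R_\ell(f_0)=1$ and $R_\ell^*=1-h^2$. Letting $m\to\infty$ shows that the constant in the first term of (1) is at least $1/(2h)$. Lemma 5 gives $1/h$. Frongillo & Waggoner (2021) study this obstruction for smooth surrogates in general.

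**Comparison with separate training**

Suppose some $W^*\in K$ satisfies $y f_{W^*}(i,j,k)\ge1$ almost surely. A minimizer $\hat W$ of the empirical hinge or squared hinge loss then has zero empirical loss. The same is true for the clipped loss $\min\{1,\max(0,1-uy)\}$, which has $L_\ell=\mathcal B=1$ and $g(\pm1)=1$. Since Theorem 1 is uniform over $K$, we may apply it with this clipped loss:

$$
R(f_{\hat W})\le16\sqrt{\frac{\mathcal W\sqrt{T+d+1}}m}+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

If $W^*$ has bounded entries and constant rank, we may take $\mathcal W=O(\sqrt{Td})$. For $d\le T$ and fixed $\delta$, error $\epsilon$ is then reached with $O(T\sqrt d/\epsilon^2)$ comparisons, whatever the number of items. The bound for separate RankSVMs in Lemma 4 of Cheng et al. gives $O(Td/\epsilon^2)$.

## 6. Conclusions

We proved the generalization bound for Factorization RankSVM by repeatedly smoothing the loss with nuclear norm noise. The argument replaces the frequency decomposition and the random matrix estimate by one change of measure and one moment calculation, and it yields a sharper bound. Apart from the triangle inequality, Lemma 2 uses the nuclear norm only through the variance of the noise. A natural next step is to compute that variance for other regularizers.

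## References

Audibert, J.-Y. and Bousquet, O. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

Cheng, M., Davidson, I., and Hsieh, C.-J. Extreme learning to rank via low rank assumption. In *ICML*, PMLR 80:951–960, 2018.

Chiang, K.-Y., Hsieh, C.-J., and Dhillon, I. Rank aggregation and prediction with item features. In *AISTATS*, PMLR 54:748–756, 2017.

Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 1967.

Frongillo, R. and Waggoner, B. Surrogate regret bounds for polyhedral losses. In *NeurIPS*, 2021.

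Guédon, O. and Paouris, G. Concentration of mass on the Schatten classes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 43, 2007.

Hardt, M. and Talwar, K. On the geometry of differential privacy. In *STOC*, 2010.

König, H., Meyer, M., and Pajor, A. The isotropy constants of the Schatten classes are bounded. *Mathematische Annalen*, 312, 1998.

Langford, J. and Shawe-Taylor, J. PAC-Bayes & margins. In *NIPS*, 2002.

Latała, R. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133, 2005.

Ledent, A., Alves, R., Lei, Y., and Kloft, M. Fine-grained generalization analysis of inductive matrix completion. In *NeurIPS*, 2021.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

Radke, J. and Vritsiou, B.-H. On the thin-shell conjecture for the Schatten classes. *arXiv:1602.06934*, 2016.

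Segert, S. and Wycoff, N. A probabilistic basis for low-rank matrix learning. *arXiv:2510.05447*, 2025.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Shamir, O. and Shalev-Shwartz, S. Matrix completion with the trace norm: Learning, bounding, and transducing. *Journal of Machine Learning Research*, 15:3401–3423, 2014.

## Appendix: Remaining Proofs

**Proof of Lemma 3.** McDiarmid's (1989) inequality states the following. If a function $\Phi$ of $m$ independent variables changes by at most $c$ when one variable changes, then $\Phi\le\mathbb E\Phi+c\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$. Apply it to $\Phi=\sup_{W\in K}(R_\ell(f_W)-\hat R_\ell(f_W))$ with $c=\mathcal B/m$.

Let $\ell_a(W)$ be the loss on comparison $a$, and $\ell'_a(W)$ the loss on an independent copy. By Jensen's inequality and the exchangeability of each pair,

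$$
\mathbb E\Phi\le\mathbb E\sup_{W\in K}\frac1m\sum_a\big(\ell_a'(W)-\ell_a(W)\big)=\mathbb E\sup_{W\in K}\frac1m\sum_a\sigma_a\big(\ell_a'(W)-\ell_a(W)\big)\le2\,\mathbb E\,\mathfrak R_\ell .\qquad∎
$$

**Proof of Lemma 4.** If $r=0$, all predictions vanish and $\mathfrak R_\ell=0$. Otherwise, let the columns of $Q\in\mathbb R^{d\times r}$ be an orthonormal basis of the span of the differences. Then

$$
\langle W,Z_a\rangle=\langle Q^\top W,Q^\top Z_a\rangle,\qquad\|Q^\top W\|_*\le\|W\|_*,\qquad\|Q^\top Z_a\|_F\le2,
$$

so we may assume $d=r$. Let $\pi$ be the projection of $\mathbb R$ onto $[-M,M]$, and put $\phi_a(u)=\ell(\pi(u),y_a)-\mathcal B/2$. These functions are $L_\ell$-Lipschitz and bounded in absolute value by $\mathcal B/2$ on all of $\mathbb R$, and $\mathfrak R(\phi)=\mathfrak R_\ell$. Apply (2), and apply Lemma 2 with $b=\mathcal B/2$ and $\nu=2\sqrt{T+r+1}$. ∎

**Proof of Lemma 5.** The infima defining $R^*$ and $R_\ell^*$ can be taken separately at each triple. Fix a triple with label mean $\mu$ and prediction $u$. Its conditional excess ranking error is either $0$ or $|\mu|$. If it is positive, then $u\mu\le0$, so the conditional excess loss is at least $g(\mu)$. Averaging over the finitely many triples gives the first claim.

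For the two hinge losses, projecting $u$ onto $[-1,1]$ preserves its sign and does not increase the loss. On that interval, $C_\mu(u)=1-\mu u$ for the hinge loss, and $C_\mu(u)=1-2\mu u+u^2$ for the squared hinge loss. Hence $g(\mu)=|\mu|$ and $g(\mu)=\mu^2$, respectively. ∎
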